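# Undefeated Solution Sets: What Dominance Move Prefers in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dominance move (DoM) compares two solution sets directly and is regarded as favouring uniform ones. We ask which sets of $n$ points on a Pareto-optimal frontier it ranks at least as high as all others. On a segment of slope $-1$ we list them exactly. On every other biobjective frontier $y=f(x)$, with $f$ absolutely continuous and $f'<0$ almost everywhere, every large set is defeated by a set of the same size. The smallest worst-case margin converges to an explicit positive integral. Randomization removes this margin, and we characterize all asymptotically undefeated random sets. Their points are evenly spaced with respect to the density $|f'|/(1+|f'|)$, and their local offset has a law invariant under rotation by $2/(1+|f'|)$. On a segment of slope $-s$, the number of sets that must be mixed is therefore the denominator of $2/(1+s)$, and is unbounded if $s$ is irrational. With three or more objectives, no nondegenerate frontier has large undefeated sets.

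**Keywords:** multiple criteria, quality measure, optimal distribution, maximal lottery

## 1 Introduction

A multiobjective optimizer returns a few points in place of the whole Pareto-optimal frontier, and a quality measure decides which of two such sets is better. Choosing a measure thus amounts to choosing how points should be spread. For a unary measure, this preference is described by its best sets of a given size. For example, the best sets for the hypervolume on a frontier $y=f(x)$ have limiting density proportional to $\sqrt{|f'|}$ [2].

Li and Yao [1] introduced the dominance move $D(P,Q)$, the least total distance that points of $P$ must travel to weakly dominate $Q$. They prefer $P$ to $Q$ when $D(P,Q)<D(Q,P)$, and they give examples in which evenly spaced sets win. Since DoM only judges pairs, it supplies no function to optimize. This raises a question that does not seem to have been asked: *which sets of $n$ points does DoM rank at least as high as every other set of $n$ points?*

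In this paper we show that such sets are exceptional, and we determine what takes their place. Write $s=|f'|$. On a segment with $s=1$, the undefeated sets are equally spaced (Theorem 1). In general, the best that a set can guarantee as $n\to\infty$ is to lose by

$$V=\int\bigl(1-\min\{s,1/s\}\bigr)\frac{s}{1+s}\,dx$$

(Theorem 2). A *random* set can be undefeated on average. Our main result, Theorem 4, gives two conditions that are together necessary and sufficient for this in the limit. One fixes the spacing of the points. The other fixes how their offset must be randomized, and it depends on the arithmetic of the slope.

Terminology and earlier work are in §2. Section 3 treats deterministic sets, including three or more objectives, and §4 treats random sets. Examples follow in §5, and §6 concludes.

## 2 Preliminaries and Related Work

### 2.1 Terminology

All $m$ objectives are minimized. For $p,q\in\mathbb R^m$ put $d(p,q)=\sum_j(p^j-q^j)^+$, and let $d(P,q)=\min_{p\in P}d(p,q)$, with $d(\emptyset,q)=\infty$. For finite nonempty sets, $D(P,Q)$ is the least total $\ell_1$ movement of points of $P$ after which each point of $Q$ is weakly dominated.

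We use the following facts from [1, Proposition 1]. The value $D(P,Q)$ does not increase when $P$ grows or $Q$ shrinks, and points of $Q$ that lie in $P$ can be ignored. Moreover,

$$D(P,Q)\le\sum_{q\in Q}d(P,q),\qquad D(P,Q)\le D(P,P')+D(P',Q).\tag{1}$$

The *margin* is $M(P,Q)=D(P,Q)-D(Q,P)$, and $Q$ *defeats* $P$ if $M(P,Q)>0$. These facts give, for any finite sets $P'$ and $Z$,

$$M(P,Q)\le M(P',Q)+2D(P,P'),\tag{2}$$

$$-D(Q,Z)\le M(P,Q)-M(P\cup Z,Q\cup Z)\le D(P,Z).\tag{3}$$

**Definition 1.** Let $F$ be an infinite compact set of mutually nondominated points. An *$n$-set* is a nonempty subset of $F$ with at most $n$ points. A *lottery* $\Pi$ is a probability distribution on $n$-sets, and its *deficit* is
$$W(\Pi)=\max_Q\ \mathbb E_{P\sim\Pi}\,M(P,Q),$$
where $Q$ ranges over $n$-sets. A single set is a lottery with one outcome. A lottery or set is *undefeated* if its deficit is $0$.

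Drawing $Q$ independently from $\Pi$ shows that $W\ge0$. An undefeated set has exactly $n$ points, since otherwise adding a point defeats it.

Undefeated lotteries exist for every $n$. Indeed, a zero-sum game with compact metric strategy spaces and continuous payoff has optimal mixed strategies [8]. By (2), $M$ is continuous on $F^n\times F^n$, and antisymmetry makes the value of the game $0$.

### 2.2 Related Work

Optimal distributions have been studied for the hypervolume [2], for the $\epsilon$ indicator [4], and numerically for nine unary measures [5]. Binary measures are made unary in such studies by comparing with the frontier itself. This is uninformative for DoM: on a segment of slope $-1$, $D(P,Q)$ tends to the horizontal length of the segment as $Q$ fills it, whatever $P$ is.

Lopes et al. [3] compute DoM by integer programming and repeat the uniformity tests of [1]. We know of no earlier theorem on the distributions that DoM prefers. Cycles in set-based optimization are studied in [6].

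Undefeated lotteries are the *maximal lotteries* of social choice [7]. The closest geometric models are Voronoi games [9, 10], their one-way variants [12], and multi-unit Hotelling games [11]. Equal spacing and the advantage of moving second are familiar there, but the payoff is captured territory. The randomly shifted grid used below is classical systematic sampling [13].

## 3 Undefeated Sets

Except in Theorem 3, the frontier is $F=\{(x,f(x)):x_0\le x\le x_1\}$, where $f$ is absolutely continuous and $s=-f'>0$ almost everywhere. Put

$$\Lambda=\int_{x_0}^{x_1}\frac{s}{1+s}\,dx,\qquad u(x)=\frac1\Lambda\int_{x_0}^{x}\frac{s}{1+s}.$$

Dividing both objectives by $\Lambda$ leaves $s$ unchanged and divides $D$ by $\Lambda$. In proofs we therefore take $\Lambda=1$, identify $F$ with $[0,1]$ through $u$, and regard $s$ as a function of $u$. For $p\le q$, a change of variables gives

$$d(p,q)=\int_p^qA\,du,\qquad d(q,p)=\int_p^qB\,du,\qquad A=1+s,\quad B=1+1/s.$$

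The functions $A,B>1$ are integrable and satisfy $1/A+1/B=1$. We write

$$\theta=\frac1{1+s},\qquad v=1-\min\{s,1/s\},\qquad h=\frac1n.$$

The *gaps* of $P$ are the intervals into which it cuts $[0,1]$. For a closed interval $I$, put $P_I=(P\cap I)\cup\partial I$ and $M_I(P,Q)=M(P_I,Q_I)$.

**Lemma 1.** *Let $P,Q\subset[0,1]$ be finite and nonempty.*

(a) *$D(P,Q)\ge\sum_{q\in Q}\min\{d(P,q),\,d(Q\setminus\{q\},q)\}$. If no gap of $P$ contains two points of $Q\setminus P$, then $D(P,Q)=\sum_{q\in Q}d(P,q)$.*

(b) *If a finite set $Z\ni0,1$ cuts $[0,1]$ into intervals $I$, then $D(P\cup Z,Q\cup Z)=\sum_ID(P_I,Q_I)$.*

(c) *Replacing $s(u)$ by $\tilde s(u)$ changes $D(P,Q)$ by at most $\eta=\int_0^1\bigl(|s-\tilde s|+|1/s-1/\tilde s|\bigr)du$.*

*Proof.* We may assume that no move worsens an objective. A moved point $p$ then dominates an interval $[a,b]\ni p$ of the frontier, and the cheapest such move costs $d(p,a)+d(p,b)$. So a move consists of a leftward arc, charged by $B$, and a rightward arc, charged by $A$.

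An arc that reaches another point of $P$ can be cut there and its remainder given to that point. Overlapping arcs within a gap can be shortened. Hence $D(P,Q)$ is the least cost of a family of arcs with disjoint interiors, each starting in $P$ and staying in one gap, that covers $Q\setminus P$. This proves (b), (c) and the second part of (a).

For the first part, charge each $q\in Q\setminus P$ with the portion of its arc that leads to $q$ from the preceding point of $P\cup Q$. These portions have disjoint interiors. ∎

The bound in (a) is the sum of the inward-neighbor distances of [1]. Truncating $s$ and then approximating it shows that a positive step function $\tilde s$ can make $\eta$ arbitrarily small. Fact (c) will thus reduce our problems to polygonal frontiers, uniformly in $n$.

**Theorem 1.** *Let $F$ be a segment of slope $-1$ and let $n\ge2$. An $n$-set is undefeated if and only if it consists of $n$ equally spaced points and each end of $F$ is within half a spacing of it.*

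*Proof.* In the coordinate $x$ we have $d(p,q)=|p-q|$. Let $P$ be as described, with spacing $2a$. Every $q\in F$ satisfies $\sum_{p\in P}(a-|p-q|)^+=a-d(P,q)$. By Lemma 1(a) and (1),

$$D(Q,P)\ge\sum_{p\in P}\min\{a,d(Q,p)\}\ge na-\sum_{q\in Q}\bigl(a-d(P,q)\bigr)\ge D(P,Q).$$

Conversely, let $p_1<\dots<p_n$ be undefeated. Let $c_0,c_n$ be the ends of $F$, let $c_i$ be the midpoint of $p_i$ and $p_{i+1}$ for $0<i<n$, and put $a_i=d(P,c_i)$. For $Q=\{c_0,\dots,c_{n-1}\}$,

$$D(P,Q)=\sum_{i=0}^{n-1}a_i,\qquad D(Q,P)\le\sum_{i=1}^{n-1}\min\{a_{i-1},a_i\}+a_{n-1}.$$

This forces $a_0\le\dots\le a_{n-1}$. Symmetrically, $a_1\ge\dots\ge a_n$, and the claim follows. ∎

For a given value of $s$, define two functions on $\mathbb R/\mathbb Z$ by

$$T(t)=\min\{At,\,B(1-t)\}\quad(0\le t\le1),\qquad \Delta(t)=T(t)-T(-t).$$

The tent $T$ has height $1$, attained at $\theta$, and mean $1/2$. The function $\Delta$ has mean $0$. Evaluating it at its corners $\pm\theta$ gives $\max\Delta=v$.

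A *grid* is a set $L=w+h\mathbb Z$. Its *phase* at $u$ is $\varphi_L(u)=(u-w)/h \bmod 1$. Where the slope is constant, $d(L,q)=hT(\varphi_L(q))$. The next lemma bounds what an arbitrary opponent can gain against a grid.

**Lemma 2.** *Let $s$ be constant on $I$, let $L$ be a grid, and let $Q^\circ$ be the set of the $N$ points of $Q$ interior to $I$. Then:*

(a) *$M_I(L,Q)\le h\sum_{q\in Q^\circ}\Delta(\varphi_L(q))+hN-|I|+5h$.*

(b) *$M_I(L,Q)\le v|I|+hN-|I|+5h$.*

(c) *If $L'$ is a grid on which $\varphi_L=t$, then $M_I(L,L')\ge|I|\Delta(t)-5h$.*

*Proof.* Rescale so that $h=1$, and extend the constant slope to the whole line. Put $\kappa(q,p)=(1-d(q,p))^+$. If $q$ has phase $t\in[0,1)$, only the two ends of its grid cell can have $\kappa(q,p)>0$. Their values are $(1-Bt)^+$ and $(1-A(1-t))^+$. At most one of these is positive, so

$$\sum_{p\in L}\kappa(q,p)=1-T(-t).\tag{4}$$

By (1), $D(L_I,Q_I)\le\sum_{q\in Q^\circ}T(\varphi_L(q))$. Distinct grid points are at $d$-distance more than $1$, so Lemma 1(a) gives

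$$D(Q_I,L_I)\ge\sum_{p\in L\cap I}\Bigl(1-\max_{q\in Q_I}\kappa(q,p)\Bigr).$$

There are at least $|I|-1$ terms. By (4), the two ends of $I$ account for at most $2$ in the maxima. Hence, with an empty maximum read as $0$,

$$M_I(L,Q)\le\sum_{q\in Q^\circ}T(\varphi_L(q))+\sum_{p\in L}\max_{q\in Q^\circ}\kappa(q,p)-|I|+3.\tag{5}$$

(a) Bound each maximum by a sum and apply (4).

(b) By symmetry assume $A\ge B$. Consider a cell containing $k\ge1$ points of $Q^\circ$, with phases $t_1<\dots<t_k$. It contributes at most

$$\sum_jT(t_j)+(1-Bt_1)^++(1-A(1-t_k))^+$$

to the two sums in (5). For $k=1$ this equals $1+\Delta(t_1)\le1+v$. For $k\ge2$ we use three bounds:

- $T(t_1)+(1-Bt_1)^+\le1+v$, by the case $k=1$;
- $T(t_k)+(1-A(1-t_k))^+\le1$, because $T(t_k)\le\min\{1,A(1-t_k)\}$;
- $T(t_j)\le1$ for the other points.

So each occupied cell contributes at most $k+v$. There are at most $|I|+2$ such cells, and $v\le1$.

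(c) At least $|I|-3$ points of $L'\cap I$ are at distance at least $1$ from both ends of $I$. Lemma 1(a) gives $D(L_I,L'_I)\ge(|I|-3)T(t)$, while (1) gives $D(L'_I,L_I)\le(|I|+1)T(-t)$. ∎

**Theorem 2.** *As $n\to\infty$,*

$$\min_{n\text{-sets }P}\ \max_{n\text{-sets }Q}\bigl[D(P,Q)-D(Q,P)\bigr]\ \longrightarrow\ V=\int_{x_0}^{x_1}\bigl(1-\min\{s,1/s\}\bigr)\frac{s}{1+s}\,dx.$$

*In particular, undefeated $n$-sets exist for infinitely many $n$ if and only if $F$ is a segment of slope $-1$.*

*Proof.* After normalization, $V=\int_0^1v\,du$. Replacing $s$ by $\tilde s$ changes $V$ by at most $\eta$ and the minimax by at most $2\eta$. So we may assume that $s$ has $r$ constant pieces, with set of endpoints $Z$, and that $A,B\le H$.

For the upper bound take $P=(h/2+h\mathbb Z)\cap[0,1]$. By (3), Lemma 1(b) and Lemma 2(b), every $n$-set $Q$ satisfies

$$M(P,Q)\le V+h|Q|-1+5rh+(r+1)Hh\le V+O(h).$$

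For the lower bound, let $P$ be any $n$-set. Let $Q$ consist of $Z$ and of the point $q=p+\theta g$ in each gap $[p,p+g]$ of $P\cup Z$. Both ends of the gap need a move of $g$ to dominate $q$. So $D(P\cup Z,Q)=1$.

In the other direction, $q$ dominates the left end of its gap at cost $(B/A)g$, and the right end at cost $(A/B)g$. The smaller cost is $(1-v)g$. The cheaper direction can be taken to be the same throughout a piece, and these moves then cover all of $P\setminus Z$. Hence $D(Q,P\cup Z)\le1-V$, and $M(P,Q)\ge M(P\cup Z,Q)\ge V$.

The set $Q$ has at most $n+2r+1$ points. While it has more than $n$, two of them are within $h$ of each other. By (2), deleting one of the two lowers the margin by at most $2Hh$. We arrive at an $n$-set with margin at least $V-2(2r+1)Hh$.

Finally, $V=0$ exactly when $s=1$ almost everywhere, and Theorem 1 covers that case. ∎

With more objectives even this exception disappears. Call a compact frontier $F\subset\mathbb R^m$ *nondegenerate* if it has a relatively open subset $U$ with two properties:

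- $U$ is a bi-Lipschitz image of an open ball of dimension at least two;
- $d(p,q)\ge c\|p-q\|_1$ on $U$ for some $c>0$.

For $m\ge3$, it suffices that $F$ be a $C^1$ hypersurface near one point, with a strictly positive normal there. The simplex and the positive part of the sphere are examples.

**Theorem 3.** *On a nondegenerate frontier, every $n$-set is defeated once $n$ is large enough.*

*Proof.* Suppose that undefeated sets $P$ exist for arbitrarily large $n$, and put $\varepsilon=\max_{q\in F}d(P,q)>0$. Exchanging any $p\in P$ for a maximizer does not defeat $P$, so $d(P\setminus\{p\},p)\ge\varepsilon$. The $n$ points are therefore $\varepsilon$-separated in $\ell_1$, and compactness gives $\varepsilon\to0$.

Let $U_0\subset U$ be the image of a smaller closed ball. On $F\times F$, $d$ is continuous and positive off the diagonal. After decreasing $c$, we thus have $d(p,q)\ge c\|p-q\|_1$ for all $p\in F$ and $q\in U_0$. Every point of $U_0$ is then within $\varepsilon/c$ of $P$.

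Fix an integer $N$ and let $n$ be large. The image of a square grid gives $N+1$ points of $U_0$ at mutual distances greater than $2\varepsilon/c$, with diameter $O(\sqrt N\varepsilon)$. So $P$ contains $N+1$ points of diameter at most $c_1\sqrt N\varepsilon$, where $c_1$ depends only on $F$. Delete $N$ of them. The remaining one can dominate them at cost at most $mc_1\sqrt N\varepsilon$.

Next fix $N$ distinct interior points of $U_0$, independently of $n$, and choose a point of $P$ within $\varepsilon/c$ of each. Since $U_0$ is connected, there are $q_1,\dots,q_N\in U_0$ at distance exactly $\varepsilon/2$ from these respective points. Separation gives $d(P,q_j)\ge c\varepsilon/2$. Insert the $q_j$, and call the resulting $n$-set $Q$.

A move that dominates both $q_i$ and $q_j$ costs at least $c\|q_i-q_j\|_1/2$, which is bounded away from $0$ as $n\to\infty$. For large $n$, therefore, $D(P,Q)\ge Nc\varepsilon/2$, whereas $D(Q,P)\le mc_1\sqrt N\varepsilon$. Taking $N>(2mc_1/c)^2$ gives a contradiction. ∎

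## 4 Undefeated Lotteries in the Biobjective Case

List an $n$-set as $p_1\le\dots\le p_n$, repeating points if necessary, and put $p_0=0$ and $p_{n+1}=1$.

**Definition 2.** The *irregularity* of $P$ is $R(P)=\sum_{i=0}^n|p_{i+1}-p_i-h|$. The *phase* of $P$ at $u\in[p_i,p_{i+1})$ is $\varphi_P(u)=(u-p_i)/h\bmod1$.

Throughout this section, $\Pi_n$ is a lottery on $n$-sets and $P\sim\Pi_n$. We first show that a small deficit forces even spacing.

**Proposition 1.** *If $W(\Pi_n)\to0$, then $\mathbb E\,R(P)\to0$.*

*Proof.* Fix $\delta\in(0,1)$ and a step function $\tilde s$ with error $\eta$. Let it have $r$ pieces, set of endpoints $Z$, and $\tilde A,\tilde B\le H$. We compute with $\tilde s$, for which the deficits have upper limit at most $2\eta$. Put $C=\min\{A,B\}>1$, and define $\tilde C$ likewise.

The opponent is $L=\{(i+\omega)h:0\le i<n\}$, with $\omega$ uniform on $[0,1)$. Fix $P$. Let the gaps of $P\cup Z$ have lengths $g_jh$, and let $\tilde C_j$ be the value of $\tilde C$ on the $j$th gap. There are at most $n+r$ gaps, and $h\sum_j g_j=1$.

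Since $T$ has mean $1/2$, inequality (1) gives

$$\mathbb E_\omega D(L\cup Z,P\cup Z)\le n\cdot h/2=1/2.$$

Within a piece, points of $L$ are at $d$-distance at least $\tilde Ch$. On the $j$th gap, $d(P\cup Z,\cdot)$ is a tent with base and height $g_jh$. Lemma 1(a,b) therefore gives

$$\mathbb E_\omega D(P\cup Z,L\cup Z)\ge\frac1h\int_0^1\min\{\tilde Ch,\,d(P\cup Z,u)\}\,du=h\sum_j\int_0^{g_j}\min\{t,\tilde C_j\}\,dt.$$

The last integral equals $g_j-\frac12+\int_1^{g_j}(\min\{t,\tilde C_j\}-1)\,dt$. The final term is nonnegative, and it is at least $\delta(g_j-1-\delta)^+$ when $\tilde C_j\ge1+\delta$. Using (3) and $D(L,Z)\le(r+1)Hh$, we get

$$\mathbb E_\omega M(P,L)\ge\delta h\sum_{j:\ \tilde C_j\ge1+\delta}(g_j-1-\delta)^+-O(h).\tag{6}$$

The average of the left side over $P$ is at most the deficit.

Now $R(P)=h+2\sum_i(p_{i+1}-p_i-h)^+$, and splitting a gap lowers this sum by at most $h$. So $R(P)\le2h\sum_j(g_j-1)^++O(h)$. The gaps omitted from (6) have total length

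$$|\{\tilde C<1+\delta\}|\le|\{C<1+2\delta\}|+\eta/\delta.$$

Consequently

$$\limsup_n\mathbb E\,R(P)\le2\bigl(\delta+3\eta/\delta+|\{C<1+2\delta\}|\bigr).$$

Let $\eta\to0$ and then $\delta\to0$. ∎

Against an evenly spaced set, an opponent can still exploit a predictable phase. Write $\Delta_u$ for the function $\Delta$ belonging to $s(u)$, and put

$$\gamma_n(u)=\max_t\ \mathbb E\,\Delta_u(\varphi_P(u)+t)\ge0,\qquad\Gamma_n=\int_0^1\gamma_n(u)\,du.$$

The next proposition shows that this is the only remaining weakness.

**Proposition 2.** *If $\mathbb E\,R(P)\to0$, then (with $\Lambda=1$)*
$$\Gamma_n-o(1)\le W(\Pi_n)\le3\Gamma_n+o(1).$$

*Proof.* Replacing $s$ by $\tilde s$ changes both $W$ and $\Gamma_n$ by at most $2\eta$. So we may assume that $s$ is a step function with $A,B\le H$.

Fix an integer $\ell\ge2$. Cut $[0,1]$ into blocks $I$ of length $\ell h$, the last possibly shorter. Let $Z$ be the set of their endpoints, so $|Z|\le n/\ell+2$. Altering $s$ on a bounded number of blocks makes it constant on each block, at an error $o(1)$. Here $o(1)$ refers to $n\to\infty$ with $H$ and $\ell$ fixed.

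*Step 1: replace $P$ by a grid in each block.* For $I=[z,z']$, choose $i$ with $p_i\le z<p_{i+1}$, and let $L=L(P,I)$ be the grid through $p_i$. Put

$$\delta_I=\min\Bigl\{1,\ \frac1h\sum|p_{j+1}-p_j-h|\Bigr\},$$

where the sum is over those $j$ for which $[p_j,p_{j+1}]$ meets $I$. An interval of length $gh$ meets at most $g/2+2$ blocks. This is at most $3$ if $g\le2$, and at most $3(g-1)$ otherwise. Hence

$$h\sum_I\delta_I\le3R(P).\tag{7}$$

Suppose $\delta_I<1$. The points $p_i,p_{i+1},\dots$, up to the first that is at least $z'$, differ from successive points of $L$ by at most $\delta_Ih$. Projecting both sequences onto $I$ shows that $P_I$ and $L_I$ are within Hausdorff distance $\delta_Ih$. Also, $\varphi_P$ and $\varphi_L$ differ by at most $\delta_I$ on the interior of $I$.

If $\delta_I=1$, the phase bound is trivial and the Hausdorff distance is at most $\ell h$.

Since $|L_I|\le\ell+2$, in both cases $D(P_I,L_I)$ and $D(L_I,P_I)$ are at most $2(\ell+2)H\ell\,\delta_Ih$. By (2) and (7), uniformly in $Q$,

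$$\mathbb E\sum_I|M_I(P,Q)-M_I(L,Q)|=o(1).\tag{8}$$

Let $G_I(q)=\mathbb E\,\Delta(\varphi_L(q))$, using the slope of $I$. This function has period $h$. Call its maximum $\gamma_I\ge0$. As $\Delta$ is $2H$-Lipschitz, $|\gamma_n(u)-\gamma_I|\le2H\,\mathbb E\,\delta_I$ inside $I$. By (7),

$$\sum_I|I|\gamma_I=\Gamma_n+o(1).\tag{9}$$

*Step 2: the upper bound.* Fix an $n$-set $Q$, with $N_I$ points interior to $I$. We claim that

$$\mathbb E\,M_I(L,Q)\le3|I|\gamma_I+hN_I-|I|+5h.$$

If $hN_I\le3|I|$, this follows from Lemma 2(a). Otherwise, a single arc across $I$ gives $M_I(L,Q)\le\min\{A,B\}|I|\le2|I|\le hN_I-|I|$.

Sum over the blocks, using $\sum_IhN_I\le1=\sum_I|I|$. Sweeping each gap of $P$ that contains a point of $Z$ shows that $D(P,Z)\le H(|Z|h+R(P))$. Now (3), Lemma 1(b), (8) and (9) give

$$\mathbb E\,M(P,Q)\le3\Gamma_n+(5+H)/\ell+o(1).$$

*Step 3: the lower bound.* For each block $I=[z,z']$, choose a deterministic grid $L'$ on which $G_I=\gamma_I$. Let $Q$ be the union of the sets $L'\cap[z,z')$. It has exactly $n$ points, $Q_I=L'_I$, and $D(Q,Z)\le|Z|Hh$.

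Lemma 2(c) gives $\mathbb E\,M_I(L,Q)\ge|I|\gamma_I-5h$. By (3), Lemma 1(b), (8) and (9),

$$\mathbb E\,M(P,Q)\ge\Gamma_n-(5+H)/\ell-o(1).$$

Letting $n\to\infty$, then $\ell\to\infty$, and finally $\eta\to0$ completes the proof. ∎

We can now give the characterization.

**Theorem 4.** *$W(\Pi_n)\to0$ if and only if both of the following hold:*

(i) *$\mathbb E\,R(P)\to0$;*

(ii) *for every integer $k\ge1$,*
$$\int_0^1\Bigl|\sin\frac{2\pi k}{1+s(u)}\Bigr|\cdot\Bigl|\mathbb E\,e^{2\pi\mathrm ik\varphi_P(u)}\Bigr|\,du\ \longrightarrow\ 0.$$

*Proof.* By Propositions 1 and 2, it suffices to show that (ii) is equivalent to $\Gamma_n\to0$. Let $e_{n,k}(u)\in[0,1]$ be the integrand in (ii).

As distributions on $\mathbb R/\mathbb Z$, with $\delta_t$ now denoting a point mass,

$$T''=(A+B)(\delta_0-\delta_\theta),\qquad\Delta''=(A+B)(\delta_{-\theta}-\delta_\theta).$$

So the mean-zero function $G(t)=\mathbb E\,\Delta_u(\varphi_P(u)+t)$ has Fourier coefficients satisfying

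$$|\widehat G(\pm k)|=\frac{A+B}{2\pi^2k^2}\,e_{n,k}(u).$$

We have $|\widehat G(k)|\le\|G\|_1\le2\max G$ and $A+B\ge4$. Therefore, for each $k$,

$$\frac{e_{n,k}(u)}{\pi^2k^2}\ \le\ \gamma_n(u)\ \le\ (A+B)\sum_{j\ge1}\frac{e_{n,j}(u)}{\pi^2j^2}.\tag{10}$$

The left inequality shows that $\Gamma_n\to0$ implies (ii). Since $A+B$ is integrable, the right inequality and dominated convergence in measure give the converse. ∎

For a probability measure $\nu$ on $\mathbb R/\mathbb Z$, the equations $\sin(2\pi k\theta)\,\widehat\nu(k)=0$, $k\ge1$, say exactly that $\nu$ is invariant under rotation by $2\theta$. Condition (ii) thus asks that the law of the phase be asymptotically invariant under rotation by $2/(1+s)$. This is no restriction where $s=1$. Where $s$ is irrational, it forces a uniform phase.

**Corollary 1.** *For any sequence of undefeated lotteries, $\mathbb E\max_i|p_i-i/n|\to0$. In the coordinate $x$, the points therefore have limiting density*
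$$\frac1\Lambda\cdot\frac{|f'(x)|}{1+|f'(x)|}.$$

*Proof.* We have $|p_i-ih|\le R(P)$. ∎

**Corollary 2.** *The grid $\{(i+\omega)h:0\le i<n\}$, with $\omega$ uniform on $[0,1)$, has deficit tending to $0$. There are also lotteries for which $\sup_Q\Pr[M(P,Q)>\delta]\to0$ for every $\delta>0$.*

*Proof.* The shifted grid has $R=h$, and its phase is uniform at every $u\ge h$. So Theorem 4 applies.

For the second claim, group the $n$ cells $[ih,(i+1)h)$ into $O(\sqrt n)$ runs $J$ of $O(\sqrt n)$ consecutive cells. Use an independent uniform shift in each run. Then $R=O(n^{-1/2})$, and the phase is uniform outside the first cell of each run. Hence $W\to0$.

By (2), changing one shift changes $M(P,Q)$ by at most $c_J=2\int_J(A+B)$. The bounded differences inequality [14] then gives

$$\Pr\bigl[M-\mathbb EM\ge t\bigr]\le\exp\Bigl(-2t^2\big/\textstyle\sum_Jc_J^2\Bigr).$$

Here $\sum_Jc_J$ is constant and $\max_Jc_J\to0$. ∎

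**Corollary 3.** *On a segment of slope $-s$, there are lotteries with at most $k$ outcomes and $W(\Pi_n)\to0$ if and only if $2/(1+s)$ is a fraction with denominator at most $k$. On a general frontier, boundedly many outcomes suffice if and only if, outside a null set, $s$ takes finitely many values, all rational.*

*Proof.* Suppose $2k\theta\in\mathbb Z$ almost everywhere. In the shifted grid, take $\omega$ uniform on $\{0,1/k,\dots,(k-1)/k\}$. For $u\ge h$, the $j$th Fourier coefficient of the phase vanishes unless $k\mid j$. When $k\mid j$, the sine in (ii) vanishes. So $W\to0$. This proves sufficiency in both statements, using a common denominator in the second.

Conversely, suppose there are at most $k$ outcomes and $W\to0$. Then $\Gamma_n\to0$, so along a subsequence $\gamma_n(u)\to0$ for almost every $u$. Fix such a $u$. Along a further subsequence, the law of $\varphi_P(u)$ converges weakly to a measure $\nu$ supported on at most $k$ points.

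By (10), $\nu$ is invariant under rotation by $2\theta(u)$. The orbit of an atom has at most $k$ points, so $2\theta(u)$ has denominator at most $k$. Only finitely many such fractions lie in $(0,2)$. ∎

## 5 Examples

### 5.1 Artificial Examples

On the line $y=14-2x$, let $P_1,P_2,P_3$ consist of the point $(7,0)$ together with $(0,14)$, $(2,10)$ and $(4,6)$, respectively. Then

$$D(P_2,P_1)=2<4=D(P_1,P_2),$$
$$D(P_3,P_2)=2<3=D(P_2,P_3),$$
$$D(P_1,P_3)=3<4=D(P_3,P_1).$$

So $P_2$ defeats $P_1$, $P_3$ defeats $P_2$, and $P_1$ defeats $P_3$. By Theorem 2, cycles on this frontier persist for all large $n$. By Corollary 3, three interleaved grids suffice to make the deficit vanish in the limit, and no two sets do.

### 5.2 Benchmark Frontiers

The table evaluates Theorem 2 and Corollaries 1 and 3 for $0\le x\le1$. ZDT1 and ZDT2 are from [15].

| Frontier | Limiting deficit $V$ of the best set | Preferred density, up to a constant | Outcomes needed for $W\to0$ |
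|---|---|---|---|
| $1-x$ | $0$ | $1$ | $1$ |
| $2(1-x)$ | $1/3$ | $1$ | $3$ |
| $3(1-x)$ | $1/2$ | $1$ | $2$ |
| $\sqrt2\,(1-x)$ | $3-2\sqrt2$ | $1$ | unbounded |
| $1-\sqrt x$ (ZDT1) | $5/4-\ln3\approx0.151$ | $1/(1+2\sqrt x)$ | unbounded |
| $1-x^2$ (ZDT2) | $5/4-\ln3\approx0.151$ | $2x/(1+2x)$ | unbounded |

The first four rows differ only in the unit of the second objective.

### 5.3 Comparison with Other Quality Measures

Measured along the frontier, the preferred density of DoM is proportional to the harmonic mean of $|dx|$ and $|dy|$. That of the hypervolume is their geometric mean [2].

On a straight piece, the additive $\epsilon$-error of a gap against the frontier is the height of the tent $d(P,\cdot)$, which equals $\int s/(1+s)\,dx$ over the gap. DoM thus selects the spacing that equalizes $\epsilon$-errors, although it was designed to use information that the $\epsilon$ indicator discards.

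## 6 Conclusions

Among the frontiers considered here, only the segment of slope $-1$ has arbitrarily large sets that DoM ranks at least as high as all others of the same size. On the other biobjective frontiers, every large set loses by a margin bounded away from zero. DoM nevertheless has a definite preference. It favours even spacing with respect to $|f'|/(1+|f'|)$, with an offset randomized as the slope dictates.

Apart from Theorem 1, our results are asymptotic in $n$. We have not determined the exact undefeated lotteries for fixed $n$, and we have not treated disconnected biobjective frontiers or lotteries with three or more objectives.

## References

[1] M. Li and X. Yao. Dominance move: A measure of comparing solution sets in multiobjective optimization. arXiv:1702.00477, 2017.

[2] A. Auger, J. Bader, D. Brockhoff and E. Zitzler. Theory of the hypervolume indicator: Optimal μ-distributions and the choice of the reference point. *FOGA*, 2009.

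[3] C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. Analyzing dominance move (MIP-DoM) indicator for multi- and many-objective optimization. arXiv:2012.11557, 2020.

[4] K. Bringmann, T. Friedrich and P. Klitzke. Efficient computation of two-dimensional solution sets maximizing the epsilon-indicator. *IEEE CEC*, 2015.

[5] R. Tanabe and H. Ishibuchi. An analysis of quality indicators using approximated optimal distributions in a three-dimensional objective space. arXiv:2009.12788, 2020.

[6] R. Berghammer, T. Friedrich and F. Neumann. Convergence of set-based multi-objective optimization, indicators and deteriorative cycles. *Theoret. Comput. Sci.* 456, 2012.

[7] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51, 1984.

[8] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3, 1952.

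[9] H.-K. Ahn, S.-W. Cheng, O. Cheong, M. Golin and R. van Oostrum. Competitive facility location: The Voronoi game. *Theoret. Comput. Sci.* 310, 2004.

[10] O. Cheong, S. Har-Peled, N. Linial and J. Matoušek. The one-round Voronoi game. *Discrete Comput. Geom.* 31, 2004.

[11] O. Ben-Porat and M. Tennenholtz. Multi-unit facility location games. arXiv:1602.03655, 2016.

[12] M. Boppana, R. Hod, M. Mitzenmacher and T. Morgan. Voronoi choice games. arXiv:1604.07084, 2016.

[13] W. G. Madow and L. H. Madow. On the theory of systematic sampling, I. *Ann. Math. Statist.* 15, 1944.

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[15] E. Zitzler, K. Deb and L. Thiele. Comparison of multiobjective evolutionary algorithms: Empirical results. *Evol. Comput.* 8, 2000.
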